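# Rare Rules Carry the Class Transition of the Infinitely Deep Random Hierarchy Model Past Its Mean-Field Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sample of the Random Hierarchy Model is noised and then optimally denoised, its class may change. Mean-field theory predicts a class transition at positive noise only if $sf<1$, where $s$ is the branching factor and $f$ the density of production rules. We determine how far this range can be extended. We take the depth to infinity at a fixed vocabulary size $v\ge3$, with at least two rules per symbol and independent rules at different levels. Almost surely, the probability of keeping the class tends to $1$ before a critical time $t^*\ge0$ and to $1/v$ after it. For $s=2$, this time is positive exactly when $f<1$. For each $s\ge3$ and all large $v$, the exact boundary is given by vertex isoperimetry in the grid and lies at $1-f\sim s(s!)^{-1/s}v^{-2+1/s}$. Beyond the mean-field line, the class tolerates very little noise: for $f$ in a compact subset of $(1/s,1)$, $t^*=\exp(-v^{s+o(1)})$ with probability tending to one as $v\to\infty$.

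**Significance.** The sudden loss of the class under diffusion has been proposed as a probe of hierarchical structure. We prove that it occurs in the model used to explain it, including at the parameters used in simulations. We also show that averaging over the rules misplaces the infinite-depth phase boundary, because rare error-correcting levels outweigh typical ones.

---

Adding noise to a datum and removing it with a diffusion model shows which of its features withstand corruption. Sclocchi, Favero and Wyart [1] observed that the class of an image is lost abruptly in such experiments. They explained this with the Random Hierarchy Model (RHM) [2], in which each of $v$ symbols expands into one of $m$ tuples of length $s$, over $L$ levels.

Their theory averages belief propagation (BP) over the rules, in a simplified noise model called the $\epsilon$-process. It is controlled by $f=m/v^{s-1}$. Up to corrections of order $1/v$, it predicts a transition as $L\to\infty$ if $sf<1$, and loss of the class at every positive noise if $sf>1$.

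This criterion describes a typical level, which multiplies a small error by about $sf$. A deep hierarchy, however, contains every finite sequence of rule sets with positive frequency. Some sequences square the error instead of multiplying it. A positive frequency of squarings, however small, overcomes any bounded multiplicative growth. The phase boundary therefore depends on which sequences exist, and this is a question of extremal combinatorics.

### Our contributions

We study Bayes-optimal Gaussian denoising with $v\ge3$, $m\ge2$ and independent levels, as $L\to\infty$.

*(i)* The class obeys an all-or-nothing law at a critical time $t^*\in[0,\infty)$ that depends on the rules (Theorem 1).

*(ii)* Explicit rules show that $t^*>0$ whenever $f\le1-1/v$. We find the exact limit of this improvement for $s=2$, and for each $s\ge3$ when $v$ is large (Theorem 2).

*(iii)* For $f$ in a compact subset of $(1/s,1)$, we bound $\log(1/t^*)$ above and below as $v\to\infty$. The bounds hold with high probability and match up to a factor $O(\log^3v)$ (Theorem 3).

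**Organization of the paper.** Section 1 defines the model and states the theorems. Sections 2–4 prove them, using constructions and estimates from the Supporting Information (SI).

### Related work

**Diffusion on the RHM.** The transition is derived in [1] by an annealed approximation and tested numerically. The same approach gives a diverging correlation length in [3]. In [4], the value $f=1/s$ reappears in a branching estimate for chains of forward-backward steps. We know of no earlier proof of the transition at fixed vocabulary.

**Reconstruction on trees.** When children are conditionally independent, the Kesten–Stigum bound decides whether reconstruction withstands arbitrarily strong leaf noise [5]. For correlated children, exact thresholds are known in some symmetric binary models [6]. These results concern a fixed transition rule. Here the variation of the rule between levels is essential.

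**Polarization and isoperimetry.** The argument that occasional squaring beats bounded growth comes from channel polarization [7, 8]. Randomized transforms were used to polarize general alphabets in [9]. Polar transforms conserve mutual information on average, whereas RHM levels need not, so we replace that martingale by explicit constructions. The isoperimetric theorem and the compression argument that we use are due to Bollobás and Leader [10].

## 1. Hierarchical model and optimal denoising

Let $\mathcal A=\{0,\dots,v-1\}$, $N=v^{s-1}$ and $f=m/N$. **Throughout, $v\ge3$, $s\ge2$ and $2\le m\le N$.**

**Rules.** A *rule set* $G=(R_y)_{y\in\mathcal A}$ consists of $v$ disjoint subsets of $\mathcal A^s$, each of size $m$. Draw $G_1,G_2,\dots$ independently and uniformly. In the RHM of depth $L$, the class at level $L$ is uniform. Each symbol $y$ at level $\ell$ independently chooses its children uniformly from the set $R_y$ of $G_\ell$. The datum is the string at level $0$. A *stack* is a finite sequence of rule sets, used in the same way.

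**Channels.** A channel $W=(W_a)_{a\in\mathcal A}$ is a family of probability measures. Put
$$W_x=W_{x_1}\otimes\dots\otimes W_{x_s},\qquad (GW)_y=\frac1m\sum_{x\in R_y}W_x .$$
Diffusing a one-hot symbol for time $t$ gives $W^0_a=\mathcal N(e^{-t}e_a,(1-e^{-2t})I)$. The channel from the class to the noisy datum is $W^L=G_L\cdots G_1W^0$.

Let $\nu$ be the posterior of a uniform input to $W$, and put $P(W)=\mathbb E\sum_a\nu(a)^2$. The exact backward process samples from the posterior. Given the rules, it therefore keeps the class with probability
$$P_L(t)=P(W^L).$$

Write $W\preceq V$ if $W$ is obtained by randomly processing the output of $V$. In that case $GW\preceq GV$, and $P(W)\le P(V)$ by convexity. In particular, $P_L(t)$ is nonincreasing in $t$.

**Results.** The probabilities in the following theorems refer to the draw of the rules.

**Theorem 1.** *Almost surely there is $t^*\in[0,\infty)$ such that*
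$$\lim_{L\to\infty}P_L(t)=\begin{cases}1,&0<t<t^*,\\ 1/v,&t>t^*.\end{cases}$$
*Moreover, $\Pr(t^*\le t)>0$ for every $t>0$.*

View $\mathcal A^s$ as a grid, in which neighbors differ by one in a single coordinate. The *boundary* of a set consists of the vertices outside it that have a neighbor in it. Let $\beta(n)$ be the smallest boundary size of an $n$-element set.

**Theorem 2.**

*(a) If $f\le1-1/v$, then $t^*>0$ almost surely. If $f=1$, then $t^*=0$ almost surely. For $s=2$, these cases cover every $m$.*

*(b) For each $s\ge3$ there is $v_0(s)$ such that the following holds for $v\ge v_0(s)$. If*
$$v^s-mv\ \ge\ \beta(m),\tag{1}$$
*then $t^*>0$ almost surely. Otherwise $t^*=0$ almost surely. Condition (1) is equivalent to $f\le f_c$, where*
$$1-f_c\sim s\,(s!)^{-1/s}\,v^{-2+1/s}\qquad(v\to\infty).$$

These theorems establish the transition at the parameters $(v,m,s)=(32,8,2)$ simulated in [1]. They also establish it at $(32,31,2)$, where $sf\approx1.94$. By the last assertion of Theorem 1, an almost surely positive $t^*$ cannot be deterministic.

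**Theorem 3.** *Fix $s\ge2$ and $1/s<f_0\le f_1<1$. There are $c,C>0$ such that, as $v\to\infty$ with $f\in[f_0,f_1]$, with probability tending to one,*
$$\exp(-Cv^s\log^3v)\ \le\ t^*\ \le\ \exp(-cv^s).$$

## 2. Rare levels and the all-or-nothing law

Define
$$\omega_{ab}=\int\min(dW_a,dW_b),\qquad Z=\max_{a\ne b}\int\sqrt{dW_a\,dW_b},\qquad \Delta=\max_{a,b}\|W_a-W_b\|_1 .$$
We call $\omega_{ab}$ the *overlap* of $W_a$ and $W_b$. Since $1-P=\mathbb E\sum_{a\ne b}\nu(a)\nu(b)$ and $P-1/v=\mathbb E\sum_a(\nu(a)-1/v)^2$, we have
$$1-P\le v\max_{a\ne b}\omega_{ab}\le vZ,\qquad 0\le P-1/v\le\Delta.\tag{2}$$
For the Gaussian channel,
$$\log\frac1{Z(W^0)}=\frac1{4(e^{2t}-1)},\qquad \lim_{t\to\infty}\Delta(W^0)=0.\tag{3}$$

A stack is *separating* if strings generated by different roots always differ in at least two positions. It is *scrambling* if the law of each single leaf does not depend on the root.

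**Lemma 1.** *Take a separating stack and let $X=Z$, or a scrambling stack and let $X=\Delta$. Let $h$ be its height, $p_*$ the probability of drawing it, and $K=s^h\log(6m)$. If $X(W)<1$, then*
$$\Pr\big(X(G_\ell\cdots G_1W)\to0\big)\ \ge\ 1-\frac{2K}{p_*\log(1/X(W))}.$$

*Proof.* Subadditivity of the square root gives $Z(GW)\le mZ(W)$. Changing one tensor factor at a time gives $\Delta(GW)\le s\Delta(W)$. Thus any $h$ or fewer levels multiply $X$ by at most $e^K$.

Let $d=s^h$. Each root of the stack generates at most $m^d$ equiprobable strings. A separating stack therefore sends $Z$ to at most $m^dZ^2$.

For a scrambling stack, write $W_a=W_0+(W_a-W_0)$ at every leaf and expand the tensor products. The terms of order zero and one do not depend on the root. The others have total norm at most $3^d\Delta^2$, since $\Delta\le2$. In both cases, the stack sends $X$ to at most $e^KX^2$.

Divide the levels into blocks of height $h$. The gaps $T_1,T_2,\dots$ between blocks equal to the stack are geometric with mean $1/p_*$. Let $u_j$ be the value of $\log(1/X)$ after the $j$th such block, with $u_0=\log(1/X(W))$. Then $u_{j+1}\ge2(u_j-KT_{j+1})$.

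Put $S=K\sum_{i\ge1}2^{1-i}T_i$. From the end of the $j$th such block to the end of the next one,
$$\log(1/X)\ \ge\ u_j-KT_{j+1}\ \ge\ 2^j(u_0-S).$$
Hence $X\to0$ if $S<u_0$. Since $\mathbb ES=2K/p_*$, Markov's inequality gives the bound. ∎

The next two lemmas are proved in SI 1.

**Lemma 2.** *A scrambling stack exists.*

**Lemma 3.** *For all $\delta,\delta'>0$ there is $n=n(\delta,\delta',v,m)$ with the following property. Any channel with $\omega_{ab}\ge\delta$ for some $a\ne b$ is sent by some stack of height $n$ to a channel with $\Delta\le\delta'$.*

**Proof of Theorem 1.** Fix $t>0$, and let $\mathcal U$ be the event $\Delta(W^\ell)\to0$. Suppose that $P(W^\ell)\le1-\delta$. By (2) and Lemma 3, a bounded number of prescribed further levels makes $\Delta$ as small as we wish. Lemmas 1 and 2 then give
$$\Pr(\mathcal U\mid G_1,\dots,G_\ell)\ge c(\delta)>0,\tag{4}$$
where $c(\delta)$ does not depend on $\ell$.

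By Lévy's zero-one law, the left side tends to zero almost surely outside $\mathcal U$. Therefore $P_L(t)\to1$ almost surely outside $\mathcal U$. On $\mathcal U$, (2) gives $P_L(t)\to1/v$.

Apply this to all rational $t$. Monotonicity in $t$ then defines $t^*$. It is almost surely finite by (3) and Lemmas 1 and 2. Finally, (4) with $\ell=0$ gives $\Pr(t^*\le t)>0$. ∎

Equations (2) and (3) and Lemma 1 also show that **$t^*>0$ almost surely whenever a separating stack exists.**

## 3. Boundary of the inference phase

**Contact graphs.** For a graph $\Gamma$ on $\mathcal A$, let $\Gamma^s$ be its Cartesian power. Two tuples are adjacent in $\Gamma^s$ if they differ in one coordinate, along an edge of $\Gamma$. Let $G\Gamma$ be the graph that joins $y\ne y'$ when an edge of $\Gamma^s$ joins $R_y$ to $R_{y'}$.

Start from the complete graph and apply the rule sets of a stack from the bottom up. Distinct symbols generate distinct strings. By induction, the resulting graph joins exactly those roots that generate strings at Hamming distance one. The stack is thus separating if and only if this graph has no edges.

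**Proof of Theorem 2(a).** Let $B=\mathcal A\setminus\{0\}$. Define the *shift rules* by
$$R_0=\{0\}\times B\times\mathcal A^{s-2},\qquad R_1=B\times\{0\}\times\mathcal A^{s-2},$$
$$R_y=\{y-1\}\times B\times\mathcal A^{s-2}\qquad(2\le y\le v-1).$$
These sets are disjoint and have size $(1-1/v)N$. In $G\Gamma$, the symbols $0$ and $1$ are never adjacent. For $y,y'\ge2$:

- an edge $\{0,y\}$ requires the edge $\{0,y-1\}$ in $\Gamma$;
- an edge $\{y,y'\}$ requires the edge $\{y-1,y'-1\}$ in $\Gamma$;
- an edge $\{1,y\}$ requires that $0$ have a neighbor in $\Gamma$.

After $j\le v-1$ applications, $0$ is adjacent to none of $1,\dots,j$. So $v-1$ applications isolate $0$. If $0,\dots,j$ are isolated, the next application isolates $0,\dots,j+1$. Hence $2v-2$ copies of the shift rules form a separating stack. Deleting rules preserves separation, which covers every $f\le1-1/v$.

If $f=1$, the leaves are independent and uniform. The forward-backward kernel is then a tensor power of $\rho I+(1-\rho)\mathbf 1\mathbf 1^\top/v$, where $0\le\rho<1$ for $t>0$. Its eigenvalues on mean-zero functions are at most $\rho$. Applying this to the indicators of the classes gives $P_L(t)\le1/v+\rho(1-1/v)$ for all $L$. Theorem 1 then forces $t^*=0$. ∎

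**The $\epsilon$-process.** The construction also applies in the setting where [1] derives its criterion. There, each leaf message gives weight $1-\epsilon+\epsilon/v$ to the true symbol and $\epsilon/v$ to each other symbol. Let $X$ be the largest ratio, at a given level, of the upward message of a wrong symbol to that of the true symbol.

While $X\le1$, one level sends $X$ to at most $mX$, and a separating stack sends it to at most $e^KX^2$. The proof of Lemma 1 applies unchanged. For $f\le1-1/v$, almost surely, the belief in the true class therefore tends to one for all sufficiently small $\epsilon>0$.

**The exact limit.** The left side of (1) counts the unused tuples. Isolating a symbol requires surrounding its $m$ rules with unused tuples. In SI 2 we show that the cost of doing this once is the only obstruction to separation.

**Lemma 4.** *Let $s\ge3$, let $v$ be large in terms of $s$, and let $f>1-1/v$. If (1) holds, a separating stack exists. If (1) fails, $G\Gamma$ is connected for every rule set $G$ and every connected graph $\Gamma$.*

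We also need to show that typical levels win when rare ones cannot separate the classes. For $\eta\in(0,1)$, define a channel $\Pi$ as follows. On input $a$, it reports each pair $\{a,b\}$, $b\ne a$, with probability $\eta/v$, and otherwise reports $\{a\}$. Call level $\ell$ *confused* if $W^\ell\preceq\Pi$. At such a level, $P(W^\ell)\le P(\Pi)\le1-\eta/3$. The next lemma is proved in SI 3.

**Lemma 5.** *Fix $s$ and $f_0>1/s$. There are $\eta,c>0$ such that the following hold for $f\ge f_0$ and large $v$.*

*(a) Suppose that $s\ge3$ and every rule set preserves connectedness. For each $t>0$, almost surely infinitely many levels are confused.*

*(b) For $t=e^{-cv^s}$, some level is confused with probability tending to one as $v\to\infty$.*

**Proof of Theorem 2(b).** A subset of the face $x_1=0$ has boundary size at most $N$. So (1) holds when $f\le1-1/v$, in agreement with part (a).

Let $f>1-1/v$. If (1) holds, Lemma 4 gives a separating stack, and $t^*>0$. If (1) fails, Lemma 4 and Lemma 5(a), with $f_0=1/2$, show that almost surely $P_L(t)\not\to1$ for every rational $t>0$. Hence $t^*=0$.

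Removing a point from a set cannot enlarge the union of the set and its boundary. Thus $m+\beta(m)$ is nondecreasing, and (1) is a threshold condition on $m$. By (5) in SI 2, $\beta(m)\sim s(s!)^{-1/s}v^{s-2+1/s}$ for $m\sim N$. The left side of (1) equals $(1-f)v^s$ and changes in steps of $v=o(v^{s-2+1/s})$. This gives the asymptotics of $f_c$. ∎

## 4. Critical time beyond the mean-field line

The following lemma is proved in SI 4.

**Lemma 6.** *Fix $s$, $f_0>1/s$ and $\eta\in(0,1)$. As $v\to\infty$ with $f\ge f_0$, the probability that $\lim_{\ell}P(G_\ell\cdots G_1\Pi)=1/v$ tends to one.*

**Proof of Theorem 3.** The first confused level is a stopping time, so the rule sets above it are again independent and uniform. Lemmas 5(b) and 6 therefore give the upper bound on $t^*$.

For the lower bound we construct a short separating stack. Let $q=\lceil\log v\rceil$, and choose $n$ with $q^n\le v<q^{n+1}$. Put $q_1=\dots=q_{n-1}=q$ and $q_n=\lfloor v/q^{n-1}\rfloor$. Then $q\le q_i<q^2$, and $v'=\prod_iq_i$ satisfies $(1-1/q)v\le v'\le v$.

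Identify $v'$ of the symbols with strings of $n$ digits, the $i$th digit taking $q_i$ values. Apply the shift rules to each digit separately. Since $n/q\to0$, each of these symbols has
$$(v')^{s-1}\prod_i(1-1/q_i)=(1-o(1))N\ge m$$
rules. Keep $m$ of them, and give the other symbols unused tuples.

Two of the $v'$ symbols differ in some digit. After $2q^2$ levels, the strings they generate therefore differ in at least two positions. Add a top level whose rules use only these $v'$ symbols, which is possible because $(v')^s\ge mv$.

This stack is separating and has height $h=O(\log^2v)$. There are at most $(v+1)^{v^s}$ rule sets, so $\log(K/p_*)=O(v^s\log^3v)$. Lemma 1 and (3) give the lower bound. ∎

## 5. Conclusions

At fixed vocabulary and infinite depth, the condition $sf<1$ is not necessary for a class transition. The transition extends to $f=1-1/v$ for all our parameters. This is its exact limit for $s=2$, and (1) is its exact limit for $s\ge3$ and large $v$. Theorem 3 explains why simulations nevertheless support the mean-field line: beyond it, at large $v$, the interval of successful denoising is far too short to observe.

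The proofs use the independence of the levels and do not apply when one rule set is reused throughout. We have not treated $v=2$, $m=1$ or the time $t=t^*$. For $s\ge3$ and $v<v_0(s)$, the positivity of $t^*$ in the window $1-1/v<f<1$ remains open.

---

# Supporting Information

## SI 1. Stacks that erase the class

**Proof of Lemma 2.** We build, by induction on $k$, a stack in which each leaf has the same law under the roots $0,\dots,k-1$. The empty stack works for $k=1$.

To pass from $k$ to $k+1\le v$, it suffices to add a top rule set with the following property. For every position $i$ and symbol $c\ge k$, the number of tuples in $R_y$ with $x_i=c$ is the same for $y=0,\dots,k$. We need only specify these $k+1$ sets, since the other parents can take unused tuples.

First take $s=2$, with $r$ rules per parent and $2\le r\le v$.

- If $r\ge k+1$, set $R_y=\{((y+c)\bmod r,\ c):0\le c<r\}$. Both coordinates are uniform on $\{0,\dots,r-1\}$.
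- If $r\le k$, put $(y,k)$ and $(k,y)$ in $R_y$ for $y<k$, and put $(k,k)$ in $R_k$. Complete the sets with distinct pairs from $\{0,\dots,k-1\}^2$. This needs $(k+1)r-(2k+1)\le k^2$ pairs. Each parent then uses $k$ exactly once in each position, and uses no larger symbol.

For general $s$, write $m=\sum_{z\in\mathcal A^{s-2}}r_z$ with $r_z\in\{0,2,3,\dots,v\}$. To do so, use parts equal to $v$ and one remainder, replacing $v+1$ by $(v-1)+2$ if necessary. For each $z$ with $r_z>0$, append $z$ to the pairs constructed with $r=r_z$. The union over $z$ has the required property. ∎

**Proof of Lemma 3.** By relabeling the children in the bottom rule set, we may assume $\{a,b\}=\{0,1\}$. Choose $S\subseteq\mathcal A^{s-1}$ of size $m$ containing $z^0=(0,0,\dots,0)$ and $z^1=(1,0,\dots,0)$. With arithmetic modulo $v$, use
$$R_y=\{(y-z_1,z):z\in S\}$$
at every level. Starting from the given channel $V^0$, we obtain
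$$V^{n+1}_y=\frac1m\sum_{z\in S}V^n_{y-z_1}\otimes V^n_z .$$

The $z^0$ term of $V^1_y$ and the $z^1$ term of $V^1_{y+1}$ have overlap at least $\delta/m$. At later levels, match the terms with equal $z$. By induction, $V^n_y$ and $V^n_{y+1}$ have overlap at least $\delta/m$ for all $y$ and all $n\ge1$.

In particular, $V^n_{z^0}$ and $V^n_{z^1}$ both dominate $(\delta/m)Q$ for some probability measure $Q$. With $\gamma=2\delta/m^2$, this gives
$$V^{n+1}_y=\gamma\,\frac{V^n_y+V^n_{y-1}}2\otimes Q+\sum_{z\in S}V^n_{y-z_1}\otimes Q_z .$$
The nonnegative measures $Q_z$ do not depend on $y$ and have total mass $1-\gamma$.

For a $v$th root of unity $\zeta\ne1$, put $\widehat V^n=\sum_y\zeta^yV^n_y$. Since $|1+\zeta|/2\le\cos(\pi/v)$,
$$\|\widehat V^{n+1}\|_1\le\big(1-\gamma+\gamma\cos(\pi/v)\big)\|\widehat V^n\|_1 .$$
By Fourier inversion, $\Delta(V^n)\to0$ at a rate that depends only on $\delta$, $v$ and $m$. ∎

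## SI 2. Isoperimetry and separation

Here $s\ge3$ is fixed and $v$ is large.

### A. Boundaries in the grid

The *simplicial order* lists tuples by increasing coordinate sum, and breaks ties in decreasing lexicographic order. We use the following theorem of [10]: *among the subsets of the grid $\mathcal A^s$ of a given size, the initial segment of the simplicial order has the smallest boundary.*

Let $M_r$ be the size of *layer* $r$, the set of tuples with sum $r$. Let $A$ consist of the first $n$ tuples. Suppose that the next tuple has sum $r$ and first coordinate $a$. We claim that
$$|\beta(n)-M_r|\le2v^{s-2}.$$

For the lower bound, consider the $M_r$ lines in the first direction that meet layer $r$. All but at most $2v^{s-2}$ of them also meet layers $r-1$ and $r+1$. Each such line contains a boundary point of $A$.

For the upper bound, a boundary point lies in layer $r$ with $x_1\le a$, or in layer $r+1$ with $x_1\ge a$. At most $2v^{s-2}$ points of the second kind have $x_1\le a+1$. Decreasing $x_1$ by one maps the others injectively to points of layer $r$ with $x_1>a$. This proves the claim.

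For $r<v$, we have $M_r=\binom{r+s-1}{s-1}$. If $N/2\le n\le2N$, then $r\sim(s!\,n)^{1/s}=O(v^{1-1/s})$. Uniformly in this range,
$$\beta(n)\sim s(s!)^{-1/s}n^{1-1/s}\asymp v^{s-2+1/s}.\tag{5}$$
The sequence $M_r$ is symmetric and unimodal. The claim and (5) thus imply, for $N/2\le m\le N$,
$$\beta(n)\ge\beta(2m)-4v^{s-2}\ge\beta(m)\qquad(2m\le n\le v^s/2).\tag{6}$$

### B. Proof of Lemma 4 when (1) fails

Let $\Gamma$ be connected. Every $n$-element set in $\Gamma^s$ has boundary size at least $\beta(n)$, by the following compression argument.

Replace one factor $\Gamma$ by a path. Replace each fiber $A_z$ of the set in that direction by an initial interval of the same size. The fiber over $z$ of the closed neighborhood is the union of the closed neighborhood of $A_z$ and the sets $A_{z'}$ with $z'$ adjacent to $z$. After the replacement, these sets are nested. None has grown, because $\Gamma$ is connected. So the boundary has not grown, and repeating this for every factor leads to the grid.

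Now suppose that $G\Gamma$ is disconnected. It has a component with $j\le v/2$ symbols. Their $jm$ rules form a set whose boundary in $\Gamma^s$ contains only unused tuples. By (6),
$$v^s-mv\ge\beta(jm)\ge\beta(m).$$
This contradicts the failure of (1). ∎

### C. Proof of Lemma 4 when (1) holds

A graph on $\mathcal A$ has *width* $b$ if adjacent symbols differ by at most $b$. To *fill* parents from a list of tuples means to give consecutive blocks of $m$ tuples to consecutive parents. If adjacent tuples are at most $bm$ positions apart in the list, the resulting graph has width $b$.

A layer of $\{0,\dots,k-1\}^j$ has at most $k^{j-1}$ points. For $j\ge3$ and $k\ge2$ it has at most $\frac79k^{j-1}$ points, since the largest layer for $j=3$ has size $\lceil3k^2/4\rceil$.

**Step 1: create a path at one end.** Fill all parents from the simplicial order. If $\Gamma$ has width $b$, adjacent tuples lie within $b+1$ consecutive layers. They are at most $\frac79(b+1)N\le\frac45(b+1)m$ positions apart. The new graph has width $\lceil\frac45(b+1)\rceil$, which is smaller than $b$ for $b\ge9$ and equals $8$ for $b=8$. Repeat until the width is $8$.

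Apply the same rule set once more. Layers with sum at most $v/5$ have size at most $(v/5+1)^{s-1}\le m/9$. A tuple with sum at most $v/10$ is therefore within $m$ positions of all its neighbors. There are at least $(v/10)^s/s!$ such tuples. Hence, for some $c(s)>0$, every symbol $a<c(s)v$ now has no neighbors other than $a\pm1$.

**Step 2: isolate one symbol.** The first $m$ tuples have coordinates $O(v^{1-1/s})$, which are below $c(s)v$. Their boundary in $\Gamma^s$ is thus contained in their grid boundary, which has size $\beta(m)$. Delete this grid boundary from the simplicial list, and fill all parents. Enough tuples remain by (1). The symbol $0$ is now isolated, and the width is still $8$.

**Step 3: isolate the others.** Suppose that the width is $8$ and that $0,\dots,j-1$ are isolated. Let $J=\{j,\dots,v-1\}$ and $k=|J|$, with $2\le k\le v-1$. Give each parent $i<j$ any $m$ tuples with $x_1=i$. The other parents will use tuples from $J\times\mathcal A^{s-1}$, so the parents $i<j$ stay isolated.

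Split $J\times\mathcal A^{s-1}$ into boxes by specifying which coordinates lie outside $J$, and their values. No edge joins different boxes. List the boxes one after another, with $J^s$ last, and order each by coordinate sum. Adjacent tuples are at most $7k^{s-1}$ positions apart in $J^s$, and at most $9k^{s-2}$ apart in the other boxes. Both numbers are at most $8m$.

The boxes before $J^s$ contain $k(N-k^{s-1})\ge N$ tuples. This inequality holds at $k=2$ and $k=v-1$, and hence in between by concavity.

Give the first $m$ tuples to parent $j$, discard the next $9k^{s-2}$, and fill the remaining parents. The list is long enough, because (1) and (5) give
$$k(N-m)\ge k\beta(m)/v\ge9kv^{s-3}\ge9k^{s-2}.$$
Parent $j$ is now isolated, and the width is still $8$. When $k$ reaches $1$, the graph has no edges. ∎

## SI 3. Growth of confusion under typical rules

Choose $\lambda\in(1,2]$ and $\eta>0$ such that $\kappa=(1-\eta)^{s-1}\ge1/2$ and $\lambda/\kappa<sf_0$. Constants in this section depend only on $s$ and $f_0$.

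### A. A random rule set

Call a graph on $\mathcal A$ *dense* if it contains at least half of all pairs. Let $e(y,y')$ count the pairs in $R_y\times R_{y'}$ at Hamming distance one.

**Lemma 7.** *There is $c_1>0$ such that the following hold for large $v$, $f\ge f_0$, any fixed graph $\Gamma$ and a uniform rule set $G$.*

*(i) With probability at least $1-e^{-c_1v}$, $e(y,y')\ge\lambda m/\kappa$ for all $y\ne y'$.*

*(ii) If $\Gamma$ is dense, or if $\Gamma$ is connected and $s\ge3$, then $G\Gamma$ is complete with probability at least $1-e^{-c_1v}$.*

*(iii) If $\Gamma$ is dense, then $G\Gamma$ is dense with probability at least $1-e^{-c_1v^s}$.*

*Proof.* Label the tuples independently, using each parent with probability $p=f/v$ and no label with probability $1-f$. Conditioning $j$ specified labels to occur $m$ times each gives their correct joint law. This condition is a mode of a multinomial distribution with at most $(v^s+1)^j$ outcomes. We may therefore use independent labels for an event involving $j$ parents, at the cost of a factor $(v^s+1)^j$.

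Fix $y\ne y'$ and a coordinate line. Let $X$ count the ordered edges of $\Gamma$ on this line that are labeled $(y,y')$. If $\Gamma$ has $|\Gamma|$ edges, then $\mathbb EX=2|\Gamma|p^2\le1$. Separating equal, intersecting and disjoint pairs of edges gives
$$\mathbb EX^2\le(1+2vp+\mathbb EX)\,\mathbb EX\le4\,\mathbb EX.$$
The $N$ lines in any one direction are independent.

For (i), take $\Gamma$ complete. Then $\mathbb E\,e(y,y')=s(1-1/v)fm$. Independent nonnegative variables satisfy
$$\Pr\Big(\sum X_i\le\sum\mathbb EX_i-a\Big)\le\exp\Big(-\frac{a^2}{2\sum\mathbb EX_i^2}\Big),$$
as follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Applying this in each direction bounds the failure probability by $e^{-\Omega(N)}$. The conditioning and the union over $y,y'$ cost only a polynomial factor.

For (ii), the second-moment bound gives $\Pr(X>0)\ge\mathbb EX/4$. So $y$ and $y'$ are nonadjacent with probability at most $\exp(-N|\Gamma|f^2/(2v^2))$. This is $e^{-\Omega(N)}$ for dense $\Gamma$. It is $e^{-\Omega(v)}$ for connected $\Gamma$ when $s\ge3$. The same union bound applies.

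For (iii), suppose that $G\Gamma$ is not dense. Its complement has more than $v(v-1)/4$ edges, and so contains a matching of size $k=\lceil v/8\rceil$.

The indicators of the outcomes of independent multinomial trials are negatively associated [11]. In particular, decreasing events that depend on disjoint sets of indicators have joint probability at most the product of their probabilities. The nonadjacency events along a matching are of this kind. The total failure probability is therefore at most
$$v^{2k}(v^s+1)^{2k}e^{-\Omega(Nk)}=e^{-\Omega(v^s)}.\qquad∎$$

### B. Proof of Lemma 5

**Comparison with pair channels.** Consider symmetric weights $0\le w(a,b)\le\eta/v$ on pairs of distinct symbols. On input $a$, let $\Pi_w$ report $\{a,b\}$ with probability $w(a,b)$, and otherwise report $\{a\}$.

Suppose that there are measures $Q_{ab}=Q_{ba}$ of mass $w(a,b)$ with $\sum_bQ_{ab}\le W_a$ for all $a$. Then $W\preceq\Pi_w$. To simulate $W$, sample from the normalized $Q_{ab}$ on seeing $\{a,b\}$, and from the normalized remainder of $W_a$ on seeing $\{a\}$.

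By Cauchy–Schwarz, all overlaps of $W^0$ are at least $Z(W^0)^2/2$. Taking multiples of $\min(W^0_a,W^0_b)$ gives $W^0\preceq\Pi_{w_0}$, with constant weights
$$w_0=\min\{\eta,\ Z(W^0)^2/2\}/v.$$
Define
$$w_\ell(y,y')=\min\Big\{\frac\eta v,\ \frac\kappa m\sum w_{\ell-1}(x_i,x_i')\Big\}.$$
The sum runs over the rules $x\in R_y$ and $x'\in R_{y'}$ of $G_\ell$ that differ in exactly one coordinate, denoted $i$.

For such a pair, consider the output of $G_\ell\Pi_{w_{\ell-1}}$ that shows $\{x_i,x_i'\}$ at position $i$ and the common symbols elsewhere. It has probability at least $\kappa w_{\ell-1}(x_i,x_i')/m$ under both $y$ and $y'$. Different pairs $\{x,x'\}$ give different outputs. By induction, $W^\ell\preceq\Pi_{w_\ell}$ for all $\ell$. In particular, level $\ell$ is confused whenever $\min w_\ell=\eta/v$.

**A potential.** Let $\mathcal F$ be the family of connected graphs for part (a), and of dense graphs for part (b). Let $\mu(w)$ be the largest $\theta$ such that the pairs of weight at least $\theta$ form a graph in $\mathcal F$. Call that graph $\Gamma_w$, and put
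$$\Phi(w)=\max\{\min w,\ \mu(w)/(4m)\}.$$
Note that $0<\Phi(w_0)$ and $\Phi(w)\le\mu(w)\le\eta/v$.

Let a level $G$ send $w$ to $w'$. Call it *safe* if $G\Gamma_w\in\mathcal F$. Every edge of $G\Gamma_w$ has new weight at least $\mu(w)/(2m)$. A safe level therefore satisfies
$$\Phi(w')\ge\Phi(w)/(8m^2).\tag{7}$$
Call the level *good* if $G\Gamma_w$ is complete and the event in Lemma 7(i) holds. Since $\lambda\le2$, a good level satisfies
$$\Phi(w')\ge\min w'\ge\min\{\eta/v,\ \lambda\Phi(w)\}.\tag{8}$$
Given the earlier levels, a level fails to be good with probability at most $2e^{-c_1v}$.

**Part (a).** Every level is safe. By the strong law for bounded martingale differences, the levels that are not good almost surely have upper density at most $2e^{-c_1v}$. Also, $e^{-c_1v}\log(8m^2)\to0$ as $v\to\infty$. If only finitely many levels were confused, (7) and (8) would give $\Phi\to\infty$ for large $v$. This contradicts $\Phi\le\eta/v$.

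**Part (b).** Take $t=e^{-c_1v^s/2}$. By (3), $\log(\eta/(vw_0))\le C_1/t$ for a constant $C_1$. Run $n=\lceil2C_1/(t\log\lambda)\rceil$ levels.

By Lemma 7(iii), all these levels are safe with probability at least $1-ne^{-c_1v^s}=1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at most $ne^{-c_1v/2}$ of them are not good. Suppose that both events hold and no level is confused. Then (7) and (8) raise $\log\Phi$ by at least $(1-o(1))n\log\lambda>C_1/t$. This again contradicts $\Phi\le\eta/v$. ∎

## SI 4. From confusion to chance

We prove Lemma 6 in two stages.

### A. A bounded number of levels makes $P$ small

Fix $k$ and let $v\to\infty$. Sample $k$ rule sets, a derivation, and the reports of $\Pi$ at its leaves. Each leaf shows its true symbol and, with probability $\eta(1-1/v)$, a uniformly chosen second symbol. All valid strings have the same prior probability. All strings compatible with the reports have the same likelihood. The posterior is therefore uniform on the compatible valid strings.

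Expose the derivation from the root down, and then the second symbols. Next, from the leaves up, expose the parent (if any) of every other tuple needed to parse the compatible strings. The number of exposures is bounded in terms of $s$ and $k$.

As long as no symbol has been drawn twice within a level, each exposure of a rule concerns a new parent or a new tuple. Since only boundedly many tuples have been exposed, its conditional law is within $o(1)$ in total variation of the following:

- going down, the children form a uniform tuple;
- going up, the tuple is unused with probability $1-f$, and otherwise has a uniform parent.

With probability $1-o(1)$, no symbol is therefore drawn twice within a level. On this event, distinct compatible valid strings have distinct roots.

Replacing one leaf by its second symbol gives a valid string exactly when the $k$ new tuples along its path all have parents. Different leaves involve different new tuples. The number of these strings is thus within $o(1)$ in total variation of $\mathrm{Bin}(s^k,\eta f^k)$. Consequently,
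$$\limsup_{v\to\infty}\mathbb E\,P(G_k\cdots G_1\Pi)\ \le\ \mathbb E\,\frac1{1+\mathrm{Bin}(s^k,\eta f_0^k)}\ \le\ \frac1{\eta(sf_0)^k}.\tag{9}$$

### B. Small values of $P$ contract

We claim that, for every channel $W$ and a uniform rule set $G$,
$$\mathbb E_G\,P(GW)-\frac1v\ \le\ \frac4f\big(P(W)^s-v^{-s}\big).\tag{10}$$
The proof is a second-moment calculation of the kind used for random hashing.

Send a uniform tuple through $s$ copies of $W$, and let $\nu$ be its posterior. Put $\sigma^2=\sum_x\nu(x)^2-v^{-s}$, so that $\mathbb E\sigma^2=P(W)^s-v^{-s}$. Let $T_y=\nu(R_y)$ and $T=\sum_yT_y$.

Relative to the output of this experiment, the output of $GW$ on a uniform input has density $T/f$. Its posterior is $T_y/T$. Hence
$$P(GW)-\frac1v=\mathbb E\Big[\frac Tf\sum_y\Big(\frac{T_y}T-\frac1v\Big)^2\Big].$$
For fixed $\nu$, sampling without replacement gives
$$\mathbb E_GT_y=f/v,\qquad \operatorname{Var}_GT_y\le f\sigma^2/v,\qquad \operatorname{Var}_GT\le f\sigma^2.$$

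When $T\ge f/2$, the integrand is at most $2f^{-2}\sum_y(T_y-f/v)^2$, whose mean is at most $2\sigma^2/f$. When $T<f/2$, the integrand is at most $1/2$. By Chebyshev's inequality, this second event has probability at most $4\sigma^2/f$. Adding the two contributions proves (10).

Let $p_0=(f_0/(8s))^{1/(s-1)}$ and $Y_j=P(G_{k+j}\cdots G_1\Pi)-1/v$. Let $\tau$ be the first $j\ge0$ with $Y_j>p_0-1/v$. Before $\tau$, (10) shows that the conditional mean of $Y_{j+1}$ is at most $Y_j/2$. Thus $2^{j\wedge\tau}Y_{j\wedge\tau}$ is a nonnegative supermartingale.

It follows that $Y_j\to0$ almost surely on $\{\tau=\infty\}$, and that
$$\Pr(\tau<\infty)\le\frac{\mathbb EY_0}{p_0-1/v}.$$
By (9), the limit superior of the right side as $v\to\infty$ is at most $1/(p_0\eta(sf_0)^k)$. Since $sf_0>1$ and $k$ is arbitrary, Lemma 6 follows. ∎
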